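# THE EXACT PRICE OF CHOOSING THE KERNEL IN POINTWISE ADAPTIVE ESTIMATION

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G07; Secondary 62G20, 30H10.

*Key words and phrases.* Pointwise adaptive estimation, kernel selection, exact constants, Mellin transform, Blaschke product.

**Abstract.** A function observed in Gaussian white noise is estimated at a point. No smoothness is assumed, and the estimator has to adapt to the kernel as well as to the bandwidth.

We solve this problem with exact constants for every family of kernels that is bounded in $L_2$. The family may be infinite-dimensional and non-compact. One estimator attains the optimal adaptive accuracy for each kernel, each small bandwidth and each level of bias.

We then evaluate the price of not knowing the kernel. For a finite family and small bias it is a Blaschke product over zeros of Mellin transforms. The choice is free exactly when all the kernels have the same zeros in the closed right half-plane. For the family of all kernels of norm at most $\rho$, the price equals $\rho$ at small bias and never exceeds $5\rho/4$. Without a bound on the norm, no estimator is optimal even in order, but the loss can be made to grow arbitrarily slowly.

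## 1. Introduction

A kernel estimator requires two choices, a bandwidth and a kernel. For estimation at a point the first is well understood. Lepski (1990) showed that the bandwidth can be selected from the data at the cost of an unavoidable logarithmic factor. See also Brown and Low (1996) and Lepski, Mammen and Spokoiny (1997).

Lepski and Spokoiny (1997) made this theory exact. For a given kernel satisfying certain shape conditions, they found the best accuracy available to any adaptive estimator. Their result assumes nothing about the function, which enters only through the bias of the kernel at the point of estimation.

They named optimization of the kernel as the next step, but expected it to be impossible without prior assumptions on the function. They therefore turned to Hölder classes, where the kernel comes from an optimal recovery problem. The exact results of Tsybakov (1998) and Klemelä and Tsybakov (2001) also start from a prescribed scale of classes.

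Wider forms of adaptation are known up to constant or logarithmic factors. Goldenshluger and Lepski (2008) select from kernel families indexed by a finite-dimensional compact set. Their bound involves the bias integrated over neighbouring points. Juditsky and Nemirovski (2009), Harchaoui et al. (2015) and Ostrovskii (2024) adapt to unknown translation-invariant filters. There the filter must reproduce the signal on a whole neighbourhood, and powers of its norm appear in the risk. Cai and Low (2005) describe adaptation over convex classes by a between-class modulus of continuity. None of these results settles the question of kernel choice in its original pointwise form.

We settle it here. For an arbitrary $L_2$-bounded family of kernels we find the exact adaptive accuracy and an estimator attaining it. Optimal kernel choice therefore needs no assumption on the function. It does need a bound on the norms of the kernels, and it has a price that we compute.

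Two ideas are used. The first is to compare two kernels through a third which is a signed mixture of dilations of each. This relies on commutativity of multiplicative convolution, as does the classical consistency proof for Hausdorff summation methods (Hardy, 1949, Chapter XI). Goldenshluger and Lepski use additive convolution for a similar purpose.

The second idea is the main technical step. Over a ball of $L_2$ the supremum of the stochastic terms is infinite, so no threshold controls them all. We show that every kernel in the ball can be replaced by one from a fixed small set. The replacement increases the standard deviation, and the maximal bias *for every function*, by a factor of at most $1+\delta$. Hence the size of the family does not enter the answer, and only pairs of kernels matter.

Section 2 states the general results and describes the estimator. Section 3 evaluates the price. Section 4 discusses extensions and limitations. The general results are proved in Section 5.

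## 2. Optimal Kernel Selection

2.1. **Model.** We observe

$$dX(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad 0\le t\le1,\quad X(0)=0, \tag{2.1}$$

where $W$ is a standard Wiener process. The function $f$ is any bounded Borel function, and no bound on it is known. For a fixed $p\ge1$, the risk of an estimator $T$ of $f(0)$ is

$$R(T,f)=\big(E_f|T-f(0)|^p\big)^{1/p}.$$

This covers estimation at an interior point $t_0$ by symmetric kernels. Folding the observations about $t_0$ gives (2.1) with signal $(f(t_0+t)+f(t_0-t))/2$ and noise level $\varepsilon/\sqrt2$. For functions even about $t_0$ the folded process is sufficient, so lower bounds transfer too.

2.2. **Kernels.** A *kernel* is a real function $K\in L_2[0,1]$ with $\int K=1$. Its $L_2$ norm satisfies $\|K\|\ge1$, with equality for the rectangular kernel $U\equiv1$. Put

$$K_hf=\int_0^1K(u)f(hu)\,du,\qquad \Delta_K(f,h)=\sup_{0<\eta\le h}|K_\eta f-f(0)|,$$

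$$\mathcal F(K,h,b)=\{f:\Delta_K(f,h)\le b\}.$$

Fix a largest bandwidth $h^*\le1$. For $0<h\le h^*$ set

$$\sigma(h)=\varepsilon/\sqrt h,\qquad d(h)=\sqrt{1\vee p\ln(h^*/h)},\qquad \psi(h)=\sigma(h)d(h).$$

In this notation, the accuracy of Lepski and Spokoiny for a given kernel has the form $b+\|K\|\psi(h)$.

Throughout, $\mathcal K$ is a nonempty family of kernels with $\|K\|\le\rho<\infty$ for all $K\in\mathcal K$. Nothing else is required of it.

2.3. **Links between kernels. Optimal accuracy.** A *weight* is a finite signed measure on $(0,\infty)$ with bounded support and total mass one. We write $|\mu|$ for its total variation norm, and identify integrable functions with measures.

Let $\mu\circ\nu$ be the image of $\mu\times\nu$ under $(u,v)\mapsto uv$. This product is commutative and associative, and $|\mu\circ\nu|\le|\mu||\nu|$. By Fubini's theorem,

$$(\mu\circ K)_hf-f(0)=\int\big(K_{hv}f-f(0)\big)\,\mu(dv). \tag{2.2}$$

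Thus the bias of $\mu\circ K$ is controlled by that of $K$.

**Definition 2.1.** A *link* from $K$ to $K'$ is a pair of weights $(\mu,\nu)$, with $\mu$ carried by $(0,1]$, such that

$$L:=\mu\circ K=\nu\circ K'\in L_2[0,1].$$

We call $L$ the kernel of the link. The link has *size at most $M$* if $|\mu|,|\nu|,\|L\|\le M$ and $\nu$ is carried by $(0,M]$.

For $K\in\mathcal K$ and $b,\psi\ge0$ define

$$\Omega_K^M(b,\psi)=\sup_{K'\in\mathcal K}\ \inf_{(\mu,\nu)}\big\{b|\mu|+\psi\|\mu\circ K\|\big\},\qquad \Omega_K=\lim_{M\to\infty}\Omega_K^M. \tag{2.3}$$

The infimum is over links from $K$ to $K'$ of size at most $M$. The functions $\Omega_K^M$ decrease with $M$. They are homogeneous of degree one in $(b,\psi)$ and nondecreasing in each argument. Lemma 3.2 below gives

$$b+\psi\le\Omega_K^M(b,\psi)\le2\rho\,(b+\|K\|\psi),\qquad M\ge4\rho^2. \tag{2.4}$$

When the kernel is known, that is $\mathcal K=\{K\}$, we can take $\nu=\mu$. Then $\Omega_K$ becomes

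$$\omega_K(b,\psi)=\inf_\mu\big\{b|\mu|+\psi\|\mu\circ K\|\big\}\le b+\|K\|\psi ,$$

where $\mu$ runs over weights on $(0,1]$ with $\mu\circ K\in L_2$. Always $\Omega_K\ge\omega_K$. We call $\Omega_K/\omega_K$ the *price of kernel choice*.

2.4. **Main results.** Let $j(h)=\lfloor\ln(h^*/h)\rfloor$. The upper bound is not asymptotic.

**Theorem 2.1.** *There are sequences $4\rho^2\le M_j\uparrow\infty$ and $\tau_j\downarrow0$, depending only on $p$ and $\rho$, with the following property. For every $\varepsilon>0$, the estimator $\hat T$ of Section 2.5 satisfies*

$$R(\hat T,f)\le(1+\tau_{j(h)})\ \Omega_K^{M_{j(h)}}\big(\Delta_K(f,h),\psi(h)\big)$$

*for all $f$, all $K\in\mathcal K$ and all $h\le h^*$.*

Together with (2.4), this gives

$$R(\hat T,f)\le C(p,\rho)\inf_{K\in\mathcal K,\ h\le h^*}\big\{\Delta_K(f,h)+\psi(h)\big\}. \tag{2.5}$$

In particular, no logarithm is lost at the largest bandwidth. That is, $T=\hat T$ satisfies

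$$R(T,f)\le C\sigma(h^*)\quad\text{for all } f\in\bigcup_{K'\in\mathcal K}\mathcal F\big(K',h^*,\sigma(h^*)\big). \tag{2.6}$$

Every estimator that is adaptive in order, in the sense of (2.5), has this property. None of them improves on $\hat T$.

**Theorem 2.2.** *Let $h^*$, $h$, $b>0$ and $K\in\mathcal K$ depend on $\varepsilon$ in any way such that $h^*/h\to\infty$ as $\varepsilon\to0$. If estimators $T_\varepsilon$ satisfy (2.6) with a fixed $C$, then*

$$\sup_{f\in\mathcal F(K,h,b)}R(T_\varepsilon,f)\ge(1-o(1))\,\Omega_K(b,\psi(h)).$$

**Corollary 2.3.** *For every fixed $K\in\mathcal K$, every $h=o(h^*)$ and every $b=b_\varepsilon>0$,*

$$\sup_{f\in\mathcal F(K,h,b)}R(\hat T,f)=(1+o(1))\,\Omega_K(b,\psi(h)).$$

*If $b=o(\psi(h))$, the right side equals $(1+o(1))\,\Omega_K(0,\psi(h))$.*

*Proof.* For $M\ge4\rho^2$ the function $\Omega_K^M$ is Lipschitz. Its decreasing limit $\Omega_K$ is therefore upper semicontinuous. Monotonicity and homogeneity make $\Omega_K$ lower semicontinuous as well. By Dini's theorem the convergence is uniform on the segment $b+\psi=1$, where $\Omega_K\ge1$. Now apply the two theorems. □

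*Remark 2.1.* For $\mathcal K=\{K\}$ we recover the accuracy in Theorem 2.3 of Lepski and Spokoiny without their shape conditions on $K$. Unlike their estimator, $\hat T$ need not be one of the kernel estimators.

2.5. **The estimator.** Let $\mathcal L(\gamma,A)$ be the set of mixtures of rectangular kernels $L=m\circ U$, where

$$\int_0^1m(v)\,dv=1,\qquad\int_0^1|m(v)|\,v^{-1/2-\gamma}dv\le A.$$

Such a kernel has $1\le\|L\|\le A$. Its kernel estimator is

$$X(L,h)=\int_0^1m(v)\frac{X(hv)}{hv}\,dv\ \sim\ \mathcal N\big(L_hf,\ \|L\|^2\sigma^2(h)\big).$$

We use sets $\mathcal L_j=\mathcal L(\gamma_j,A_j)$, thresholds $w_j=O((j+1)^{1/4})$ and a sequence $e_j\downarrow0$. They depend only on $p$ and $\rho$, and are specified in Section 5.2.

For a bounded trial function $g$, measure its disagreement with the data by

$$Z_i(g)=\sup_{j(h)=i,\ L\in\mathcal L_i}\frac{|X(L,h)-L_hg|}{\|L\|\sigma(h)},\qquad D_j(g)=\sup_{i\ge j}\big(Z_i(g)-w_i\big)_+ .$$

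To a triple $(g,K,h)$ with $K\in\mathcal K$, $h\le h^*$ and $j=j(h)$, attach the numbers

$$r=\Omega_K^{M_j}\big(\Delta_K(g,h),\psi(h)\big),\qquad S=r\exp\{D_j^2(g)/(2p)\}. \tag{2.7}$$

We shall prove that any two of the intervals $g(0)\pm(1+e_j)S$ meet. The estimator is their leftmost common point:

$$\hat T=\sup_{(g,K,h)}\big\{g(0)-(1+e_j)S\big\}. \tag{2.8}$$

Adaptation by intersecting intervals goes back to Goldenshluger and Nemirovski (1997). Here no candidate is rejected, and a poor fit only widens its interval.

## 3. The Price in Explicit Form

The Mellin transform of a measure is $\hat\mu(s)=\int u^s\mu(du)$. It turns $\circ$ into multiplication. For a kernel, $\hat K$ is analytic in $\operatorname{Re}s>-1/2$ and $\hat K(0)=1$.

Let $Z(K)$ be the multiset of zeros of $\hat K$ in $\operatorname{Re}s\ge0$. These are the exponents $s$ for which $K$ annihilates $t^s$. Unions and intersections of multisets take the larger and the smaller multiplicity, and differences take the excess. Put

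$$\Pi(Z)=\prod_{s\in Z}\Big|1+\frac1s\Big| .$$

Each factor exceeds one, and we shall see that $\Pi(Z(K))\le\|K\|$. Let $a_K\le1$ be the right endpoint of the essential support of $K$.

**Theorem 3.1.** *For every kernel, $\omega_K(0,\psi)=a_K^{-1/2}\,\Pi(Z(K))\,\psi$. If $\mathcal K$ is finite, $K\in\mathcal K$ and*

$$\pi_K=\max_{K'\in\mathcal K}\Pi\big(Z(K')\setminus Z(K)\big),$$

*then*

$$\Omega_K(0,\psi)=\pi_K\,\omega_K(0,\psi),\qquad \Omega_K(b,\psi)\le\tfrac54\pi_K\,\omega_K(b,\psi).$$

*Moreover, $\Omega_K\equiv\omega_K$ if and only if $\pi_K=1$.*

So the choice within a finite family is free for all its members exactly when they have the same zeros. Next we let all kernels of bounded norm compete.

**Theorem 3.2.** *Let $\mathcal K$ consist of all kernels of norm at most $\rho$. For every $K\in\mathcal K$,*

$$\Omega_K(0,\psi)=\rho\,\omega_K(0,\psi),\qquad\Omega_K(b,\psi)\le\tfrac54\rho\,\omega_K(b,\psi).$$

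*Furthermore, as $h^*/h\to\infty$, uniformly in $\varepsilon$, $f$ and $K\in\mathcal K$,*

$$R(\hat T,f)\le\big(\tfrac54\rho+o(1)\big)\big\{\Delta_K(f,h)+\|K\|\psi(h)\big\}. \tag{3.1}$$

*No estimator satisfying (2.6) obeys (3.1) with a constant smaller than $\rho$ in place of $\frac54\rho$.*

The last theorem identifies the sense in which kernel choice really is impossible.

**Theorem 3.3.** *Put $r_K(f)=\inf_{h\le h^*}\{\Delta_K(f,h)+\psi(h)\}$. There are no estimators $T_\varepsilon$ such that*

$$\sup_f R(T_\varepsilon,f)/r_K(f)=O(1)\quad\text{as }\varepsilon\to0,\text{ for each kernel }K.$$

*For any $c_\varepsilon\to\infty$, there are estimators for which this holds with $O(c_\varepsilon)$ in place of $O(1)$.*

For a finite set $Z\subset(0,\infty)$, define the kernel $K^Z$ by

$$\widehat{K^Z}(s)=\frac{\Pi(Z)}{1+s}\prod_{z\in Z}\frac{z-s}{1+z+s}.$$

It has zero set $Z$ and norm $\Pi(Z)$.

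*Remark 3.1 (Unknown order).* The sets $Z=\{2,4,\dots,2k\}$, $0\le k\le n$, give the symmetric minimum-variance kernels of orders $2,4,\dots,2n+2$. In this family the price at small bias is $\prod_{i=k+1}^n(1+\frac1{2i})$. Admitting the fourth-order kernel thus costs the rectangular kernel exactly the factor $3/2$.

*Remark 3.2 (An infinite family with no price).* Consider the kernels $(1+1/\beta)(1-u^\beta)$, $\beta>0$. They include the triangular and Epanechnikov kernels and the optimal kernels for Hölder smoothness $\beta\le1$. Their norms are at most $\sqrt2$, and their transforms are $(1+\beta)/((1+s)(1+\beta+s))$. For $\lambda\ge1$, the formulas

$$\hat\mu=\frac{\lambda}{\lambda+s},\qquad\hat\nu=\frac{1+\beta}{1+\beta+s}\Big(\hat\mu+\frac{\lambda(1-\hat\mu)}{1+\beta'}\Big)$$

define a link from the kernel with index $\beta$ to that with index $\beta'$. It has $|\mu|=1$ and $|\nu|\le1+2\lambda$, and $\mu$ increases $L_2$ norms by a factor of at most $\lambda/(\lambda-\frac12)$. Compose it with a weight that is nearly optimal for $\omega_K$, and let $\lambda\to\infty$. This gives $\Omega_K\equiv\omega_K$ on the whole family.

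*Remark 3.3 (The gain).* Take $h^*=1$, $\rho>1$ and $f(t)=t^s$ with $s\ge1/(\rho-1)$. A kernel with $\hat K(s)\neq0$ has $r_K(f)\asymp(\varepsilon\sqrt{\ln(1/\varepsilon)})^{2s/(2s+1)}$. The estimator of Theorem 3.2 has risk $O(\varepsilon)$, because $K^{\{s\}}$ has no bias. A constant price can therefore buy a power of $\varepsilon$.

*Remark 3.4 (A least favourable pair).* The factor $\rho$ is caused by simple functions. Let $s=1/(\rho-1)$, $\theta=\rho\psi(h)$ and $f_0(t)=\theta\frac{2s+1}{s+1}(t/h)^s$. Let $f_1=\theta$ on $[0,h]$ and $f_1=f_0$ elsewhere. Then $K^{\{s\}}$ has no bias at $f_0$, and $U$ has none at $f_1$ up to bandwidth $h$. The values at zero differ by $\rho\psi(h)$, while $\|f_1-f_0\|=\varepsilon d(h)$ is the critical distance in Section 5.3. If $h^*=1$ and $h=\varepsilon^\alpha$ with $0<\alpha<2/(2s+1)$, both functions tend uniformly to zero.

3.1. **Auxiliary results.** For $c>0$ let $\mathbb C_c=\{\operatorname{Re}s>-c\}$. We use the standard theory of Hardy spaces (Duren, 1970, Chapters 2 and 11).

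By the Paley–Wiener theorem, $m\mapsto\hat m$ is an isometry from $L_2((0,1),u^{1-2c}du)$ onto $H^2(\mathbb C_c)$. The norm in the latter space is given by $\|F\|_c^2=\frac1{2\pi}\int|F(-c+iy)|^2dy$. In particular $\|\hat m\|_{1/2}=\|m\|$. The Cauchy–Schwarz inequality gives

$$\int_0^1|m(u)|u^{-a}du\le\frac{\|\hat m\|_c}{\sqrt{2(c-a)}}\quad(a<c),\qquad|\hat m(s)|\le\frac{\|m\|}{\sqrt{1+2\operatorname{Re}s}}. \tag{3.2}$$

A Blaschke product $B$ of $\mathbb C_c$ has factors $(s-z)/(s+\bar z+2c)$, which we rotate to be positive at $0$. Then

$$B(0)^{-2}=\prod_z\Big(1+\frac{4c(c+\operatorname{Re}z)}{|z|^2}\Big). \tag{3.3}$$

Dividing an $H^2$ function by a Blaschke product formed from some of its zeros preserves its norm. We write $B_Z$ for the product of $\mathbb C_{1/2}$ with zeros $Z$, so that $B_Z(0)=1/\Pi(Z)$. Applying (3.2) to $\hat K/B_{Z(K)}$ at $s=0$ gives

$$\Pi(Z(K))\le\|K\|. \tag{3.4}$$

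The harmonic measure of $\mathbb C_{1/2}$ at $0$ is $\chi(dy)=dy/(2\pi|1+s|^2)$, where $s=-\frac12+iy$. For a kernel $K$, the function $k=(1+s)\hat K$ belongs to the Hardy space $H^2(\chi)$, with $k(0)=1$ and $\int|k|^2d\chi=\|K\|^2$.

Some measures constructed below may be complex. We then take real parts. This preserves total mass one and the convolution identities with real kernels, and increases none of the norms.

For $\lambda\ge1$ let $\varphi(s)=\lambda/(\lambda+s)$, the transform of the probability density $\lambda u^{\lambda-1}$. Note that $|(1+s)\varphi(s)|\le\lambda$ on $\mathbb C_1$.

**Lemma 3.1.** *Let $Q$ be analytic on $\mathbb C_{1/4}$, with $|Q|\le1$ and $Q(0)>0$. Then $Q\varphi/Q(0)$ is the transform of an integrable function $q$ on $(0,1]$, with $\int q=1$ and*

$$|q|\le\big(1+3\lambda\sqrt{1-Q(0)}\big)/Q(0). \tag{3.5}$$

*If $Q$ is analytic and bounded by one on $\mathbb C_{1/2}$, then also, for every kernel $K$,*

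$$|q|\le\|q\|\le\frac{\lambda}{Q(0)\sqrt{2\lambda-1}},\qquad\|q\circ K\|\le\frac{\lambda\|K\|}{Q(0)(\lambda-\frac12)}. \tag{3.6}$$

*Proof.* The mean of $|Q-1|^2$ under the harmonic measure $dy/(4\pi(\frac1{16}+y^2))$ of $\mathbb C_{1/4}$ is at most $2-2Q(0)$. On the boundary of that half-plane, $|\varphi|^2\le\lambda^2/(\frac1{16}+y^2)$. Hence

$$\|(Q-1)\varphi\|_{1/4}^2\le4\lambda^2(1-Q(0)).$$

Write $Q\varphi=\varphi+(Q-1)\varphi$ and use (3.2) with $a=0$. This gives (3.5).

For (3.6), use $\|\varphi\|_{1/2}=\lambda/\sqrt{2\lambda-1}$ and $\sup_{\mathbb C_{1/2}}|\varphi|=\lambda/(\lambda-\frac12)$. □

Both of the last two constants equal $5/4$ at $\lambda=5/2$.

**Lemma 3.2.** *Let $K,K'$ be kernels with $\|K'\|\le\rho$. Let $\delta>0$, $\lambda\ge1$ and $t=\sqrt{\rho^2+\delta^2}$. There is a link from $K$ to $K'$ whose two weights have densities on $(0,1]$, with*

$$\|\mu\|\le\frac{t\lambda}{\sqrt{2\lambda-1}},\qquad\|\mu\circ K\|\le\frac{t\lambda}{\lambda-\frac12}\|K\|,\qquad\|\nu\|\le\frac{t\lambda}{\delta}\|K\|.$$

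*Proof.* Put $k'=(1+s)\hat K'$. Let $\Theta$ be the outer function on $\mathbb C_{1/2}$ with boundary modulus $1/\max(|k'|,\delta)$ and $\Theta(0)>0$. Then $|\Theta|\le1/\delta$.

The function $Q=\Theta k'$ belongs to $H^2(\chi)$ and has boundary modulus at most one. Hence $|Q|\le1$. By Jensen's inequality,

$$Q(0)=\Theta(0)=\exp\Big\{-\frac12\int\ln\max(|k'|^2,\delta^2)\,d\chi\Big\}\ge\frac1t.$$

Take $\mu=q$ from Lemma 3.1, and define $\nu$ by $\hat\nu=\Theta\,(1+s)\varphi\,\hat K/Q(0)$. Then $\hat\nu(0)=1$, $\hat\nu\hat K'=\hat\mu\hat K$ and $\|\hat\nu\|_{1/2}\le t\lambda\|K\|/\delta$. □

With $\delta=1$, $\lambda=5/2$ and $\|K\|\le\rho$, all three norms are at most $4\rho^2$. Since $\frac54\sqrt{\rho^2+1}<2\rho$, this proves the upper bound in (2.4). The lower bound holds because $|\mu|\ge1$ and $\|L\|\ge1$.

3.2. **Proof of Theorem 3.1.** Write $Z=Z(K)$, $Z'=Z(K')$ and $a=a_K$.

*Lower bounds.* Let $L$ be the kernel of a link from $K$ to $K'$. On $\operatorname{Re}s\ge0$ we have $\hat L=\hat\mu\hat K=\hat\nu\hat K'$, with $\hat\mu$ and $\hat\nu$ locally bounded. So $\hat L$ vanishes on $Z\cup Z'$, with multiplicities.

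Also $L$ is supported in $[0,a]$. Applying (3.4) to the kernel $aL(au)$ gives

$$\|L\|\ge a^{-1/2}\,\Pi(Z)\,\Pi(Z'\setminus Z). \tag{3.7}$$

This proves the lower bounds for $\omega_K(0,\psi)$ and $\Omega_K(0,\psi)$.

*Removing the other factors.* We claim that for each $\delta>0$ there is an analytic $G$ on $\mathbb C_{1/2}$, with $|G|\le1$ and $G(0)\ge1-\delta$, such that

$$J(s)=\frac{a^sB_Z(s)G(s)}{(1+s)\hat K(s)}\quad\text{is bounded and analytic on some }\mathbb C_c,\ 0<c<\tfrac12. \tag{3.8}$$

The canonical factorization of $k=(1+s)\hat K$ is

$$k=a^{s+1/2}B_ZB_-\Sigma\,O.$$

Here $B_-$ carries the zeros with negative real part, $\Sigma$ is singular inner, and $O$ is outer. The measure of $\Sigma$ has no mass at infinity. Otherwise, by the Paley–Wiener theorem, $K$ would be supported in a shorter interval than $[0,a]$.

Let $B^{(n)}$ be the product of the first $n$ factors of $B_-$, or of all of them if there are fewer. Let $\Sigma^{(n)}$ be the part of $\Sigma$ coming from the boundary segment $|y|\le n$. Let $\Theta_n$ be outer with boundary modulus $1/\max(|k|,1/n)$. Put

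$$G=(B_-/B^{(n)})\,(\Sigma/\Sigma^{(n)})\,(O\Theta_n).$$

Each of the three factors is bounded by one, and its modulus at $0$ tends to one as $n\to\infty$. For the first two this is convergence of a product and of an integral. For the third, $\int\ln\min(1,n|k|)\,d\chi\to0$ by dominated convergence.

Fix a large $n$ and rotate $G$ to be positive at $0$. Then $J$ is a constant multiple of $\Theta_n/(B^{(n)}\Sigma^{(n)})$, which is bounded on $\mathbb C_c$ for small $c$. This proves (3.8).

*The known kernel.* The function $J\varphi/J(0)$ lies in $H^2(\mathbb C_c)$. By (3.2) it is the transform of a weight $\mu$ on $(0,1]$. We have

$$\hat\mu\hat K=\frac{a^sB_ZG\varphi}{B_Z(0)G(0)(1+s)},\qquad\|\mu\circ K\|\le\frac{a^{-1/2}\Pi(Z)}{1-\delta}\cdot\frac{\lambda}{\lambda-\frac12}.$$

Letting $\delta\to0$ and $\lambda\to\infty$ gives the formula for $\omega_K(0,\psi)$.

*The unknown kernel.* Take any weight $\mu_0$ on $(0,1]$ with $K_0=\mu_0\circ K\in L_2$. As above, $\hat K_0$ vanishes on $Z$.

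Let $G',J',a'$ correspond to $K'$ in (3.8), and set $Q=B_{Z'\setminus Z}G'$. Then $|Q|\le1$ and $Q(0)\ge(1-\delta)/\pi_K$. For the weight $q$ of Lemma 3.1,

$$\frac{\hat q\hat K_0}{\hat K'}=(a')^{-s}\cdot\frac{J'\,(1+s)\varphi}{Q(0)}\cdot\frac{\hat K_0}{B_{Z\cap Z'}}.$$

On some $\mathbb C_c$ the second factor is bounded and the third is in $H^2$. So the expression is the transform of a weight $\nu$ on $(0,1/a']$. Hence $(q\circ\mu_0,\nu)$ is a link from $K$ to $K'$. Its value in (2.3) is at most

$$b|\mu_0||q|+\psi\|q\circ K_0\|. \tag{3.9}$$

There are finitely many $K'$, so the sizes of these links are bounded. We now make three choices of the parameters, and each time minimize over $\mu_0$.

- Take $\lambda=5/2$ in (3.6) and let $\delta\to0$. This gives $\Omega_K\le\frac54\pi_K\omega_K$.
- For $b=0$, let $\delta\to0$ and $\lambda\to\infty$. This gives $\Omega_K(0,\psi)\le\pi_K\omega_K(0,\psi)$.
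- If $\pi_K=1$, bound $|q|$ by (3.5). Let $\delta\to0$ first and then $\lambda\to\infty$. This gives $\Omega_K\le\omega_K$.

If $\pi_K>1$, the two functions already differ at $b=0$. □

3.3. **Proof of Theorems 3.2 and 3.3.** Apply Lemma 3.2 to $K_0=\mu_0\circ K$ and $K'$, and compose the first weight with $\mu_0$ as in (3.9). The sizes of the resulting links are bounded uniformly in $K'$. The first two choices above then give $\Omega_K\le\frac54\rho\,\omega_K$ and $\Omega_K(0,\psi)\le\rho\,\omega_K(0,\psi)$.

If $\mu_0$ is the unit mass at $1$ and $\lambda=5/2$, the sizes are bounded in terms of $\rho$ and $\delta$ alone. Therefore, for $M\ge M(\rho,\delta)$ and all $K\in\mathcal K$,

$$\Omega_K^M(b,\psi)\le\tfrac54\sqrt{\rho^2+\delta^2}\,(b+\|K\|\psi).$$

Theorem 2.1 now gives (3.1).

For the lower bound we may assume $\rho>1$. Take $s>1/(\rho-1)$ with $\hat K(s)\ne0$. Then $K^{\{s\}}\in\mathcal K$, and (3.7) gives $\Omega_K(0,\psi)\ge(1+1/s)\,\omega_K(0,\psi)$. Let $s\downarrow1/(\rho-1)$.

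In particular $\Omega_U(b,\psi)\ge\rho\psi$. Theorem 2.2 with $K=U$ and $b=o(\psi(h))$ completes the proof of Theorem 3.2.

Suppose that estimators as in the first part of Theorem 3.3 exist, with constant $C_U$ for the kernel $U$. They satisfy (2.6) for each family $\{U,K^{\{s\}}\}$. Theorem 2.2 with $b=\psi(h)$ gives $2C_U\ge1+1/s$ for all $s>0$, which is impossible.

For the second part, use $\hat T$ for all kernels of norm at most $\rho_\varepsilon$. Let $\rho_\varepsilon\to\infty$ so slowly that the constant in (2.5) is $O(c_\varepsilon)$. □

## 4. Further Developments

4.1. **Several variables.** In multivariate white noise, integrate the observations over the ball of volume $t$ centred at the point of estimation. The result obeys (2.1), with the spherical mean of the function as signal. Radial kernels become kernels on $[0,1]$, and for radial functions the reduction loses no information. All the theorems therefore hold for radial kernels in any dimension, with $h$ the volume of the window.

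4.2. **Kernels without symmetry.** At an interior point, symmetry cannot simply be dropped. Suppose that both one-sided rectangular kernels compete. A steep ramp from $0$ to $1$ just to the right of $t_0$ has no bias for the left kernel. A ramp just to the left has none for the right kernel. The two functions can be arbitrarily close in $L_2$, yet their values at $t_0$ differ by one. No bound like (2.5) is then possible.

4.3. **What remains open.** For general $b/\psi$, the exact accuracy is the value of the extremal problem (2.3). We have evaluated the price at small bias and in the cases where it equals one, and otherwise only bounded it. Also, (2.8) is an infinite-dimensional optimization, and we claim no efficient algorithm for it.

## 5. Proofs

5.1. **Regularization of kernels.** The first lemma reduces a ball of $L_2$ to one of the sets $\mathcal L(\gamma,A)$. Approximation in norm would not suffice, since the bias must be controlled for all functions at once.

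**Lemma 5.1.** *For every $N\ge1$ and $\delta>0$ there are $\gamma\in(0,\frac12)$ and $A<\infty$ with the following property. For each kernel $L$ with $\|L\|\le N$ there is a weight $q$ on $(0,1]$ such that*

$$|q|\le1+\delta,\qquad\|q\circ L\|\le(1+\delta)\|L\|,\qquad q\circ L\in\mathcal L(\gamma,A).$$

*Proof.* Fix $\kappa\in(0,1/8)$. We construct a function that is analytic beyond the line $\operatorname{Re}s=-1/2$, is dominated by $\hat L$ on $\mathbb C_{1/4}$, and has modulus close to one at $0$.

Let $B$ be the Blaschke product of $\mathbb C_{1/2}$ formed from the zeros of $\hat L$ in $\mathbb C_{1/2-\kappa}$. Put $F=\hat L/B$, so that $\|F\|_{1/2}=\|L\|$. By (3.2),

$$1\le F(0)=1/B(0)\le N,\qquad 0<|F|<V:=N/\sqrt{2\kappa}\quad\text{on }\mathbb C_{1/2-\kappa}.$$

*The zero-free factor.* On $\mathbb C_{1/2-\kappa}$ write $F=Ve^{-G}$. Then $u=\operatorname{Re}G$ is positive and harmonic, and $u(0)\le\ln V$.

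Points of $\mathbb C_{1/4}$ lie at distance at least $1/8$ from the boundary of $\mathbb C_{1/2-\kappa}$. Harnack's inequality for the half-plane therefore gives, with $t=1+16\kappa$,

$$t^{-1}u(s)\le u(s+2\kappa)\le t\,u(s),\qquad s\in\mathbb C_{1/4}. \tag{5.1}$$

Define $\tilde F(s)=V\exp\{-tG(s+2\kappa)\}$ on $\mathbb C_{1/2+\kappa}$. Since $|\tilde F(s)|\le|F(s+2\kappa)|$, this function belongs to $H^2(\mathbb C_{1/2+\kappa^2})$ with norm at most $\|L\|$. By (5.1),

$$|\tilde F|\le|F|\ \text{ on }\mathbb C_{1/4},\qquad|\tilde F(0)|\ge V^{1-t^2}F(0).$$

*The zeros.* Let $\tilde B$ be the Blaschke product of $\mathbb C_{1/2+\kappa^2}$ with the same zeros as $B$. Each zero has $1+2\operatorname{Re}z>2\kappa$. Hence replacing $c=\frac12$ by $c=\frac12+\kappa^2$ multiplies $4c(c+\operatorname{Re}z)$ by at most $(1+2\kappa^2)(1+\kappa)\le1+2\kappa$.

By (3.3) and Bernoulli's inequality, $\tilde B$ converges and

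$$\tilde B(0)\ge B(0)^{1+2\kappa}\ge N^{-2\kappa}B(0).$$

Comparing the factors one by one gives $|\tilde B|\le|B|$ on $\mathbb C_{1/2}$.

*The weight.* The function $Q=\tilde B\tilde F/\hat L$ is analytic and bounded by one on $\mathbb C_{1/4}$. After rotating $\tilde F$,

$$Q(0)\ge N^{-2\kappa}V^{1-t^2}.$$

The right side tends to one as $\kappa\to0$ and does not depend on $L$.

Take $q$ from Lemma 3.1. The transform of $q\circ L$ is $\tilde B\tilde F\varphi/Q(0)$, so

$$\|q\circ L\|\le\frac{\lambda\|L\|}{Q(0)(\lambda-\frac12)}.$$

Choose $\lambda$ large and then $\kappa$ small. This bound and (3.5) give the first two assertions, and we may assume $Q(0)\ge\frac12$.

Finally $\hat U=1/(1+s)$, so $q\circ L=m\circ U$ with $\hat m=(1+s)\varphi\tilde B\tilde F/Q(0)$. We have $\hat m(0)=1$ and $\|\hat m\|_{1/2+\kappa^2}\le2\lambda N$. By (3.2), the last assertion holds with $\gamma=\kappa^2/2$ and $A=2\lambda N/\kappa$. □

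We also need links whose weights are almost probability measures.

**Lemma 5.2.** *For every $\delta>0$ there is $N=N(\rho,\delta)$ such that any two kernels of norm at most $\rho$ have a link with both weights on $(0,1]$, with $|\mu|,|\nu|\le1+\delta$ and $\|L\|\le N$.*

*Proof.* Let $(\mu_0,\nu_0)$ be the link of Lemma 3.2 with parameters $\delta=1$ and $\lambda=5/2$. Its two densities and its kernel $L_0$ have norms at most $4\rho^2$. In particular $\int|\mu_0(u)\ln u|\,du\le6\rho^2$.

Let $w$ be the probability density $1/(nu)$ on $[e^{-n},1]$. Its image under multiplication by $v$ differs from $w$ by at most $2|\ln v|/n$ in total variation. Since $\mu_0$ has mass one,

$$|w\circ\mu_0|\le1+|w\circ\mu_0-w|\le1+12\rho^2/n.$$

The same holds for $\nu_0$. By Minkowski's inequality, $\|w\circ L_0\|\le e^{n/2}\|L_0\|$. So $(w\circ\mu_0,w\circ\nu_0)$ is the required link when $n=12\rho^2/\delta$. □

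5.2. **Proof of Theorem 2.1.**

*Choice of the parameters.* Let $M\ge4\rho^2$ be an integer. Apply Lemma 5.1 with $\delta=1/M$ and radius $\max(M,N(\rho,1/M))$. Call the resulting constants $\gamma(M)$ and $A(M)$.

If $(\mu,\nu)$ is a link, so is $(q\circ\mu,q\circ\nu)$. Therefore $\mathcal L=\mathcal L(\gamma(M),A(M))$ has two properties.

- **(P1)** A link of size at most $M$ can be replaced by one with kernel in $\mathcal L$ and with $\nu$ still carried by $(0,M]$. Each of $|\mu|,|\nu|,\|L\|$ grows by a factor of at most $1+1/M$.
- **(P2)** Any two members of $\mathcal K$ have a link with kernel in $\mathcal L$, both weights on $(0,1]$, and $|\mu|,|\nu|\le(1+1/M)^2$.

Let $\zeta_\gamma=\sup_{0<t\le1}|W(t)|\,t^{\gamma-1/2}$. Summing over dyadic intervals gives $E\zeta_\gamma\le C\sum_{k\ge0}2^{-k\gamma}<\infty$. Put

$$\alpha(M)=\max\big\{M+1,\ A(M),\ eA(M)E\zeta_{\gamma(M)}\big\}.$$

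Choose integers $4\rho^2\le M_j\uparrow\infty$ so slowly that $\alpha_j:=\alpha(M_j)=O(\ln(j+2))$. Set

$$\mathcal L_j=\mathcal L(\gamma(M_j),A(M_j)),\qquad v_j=(j+1)^{1/4},\qquad w_j=\alpha_j+v_j.$$

**Lemma 5.3.** *For every $f$ and $j$,*

$$E_f\exp\{D_j^2(f)/2\}\le1+\sum_{i\ge j}e^{-v_i^2/2}.$$

*Proof.* Let $t_i=h^*e^{-i}$ and $\gamma=\gamma(M_i)$. By Brownian scaling,

$$|W(t)|\le\zeta\sqrt t\,(t_i/t)^\gamma\quad\text{for }0<t\le t_i,$$

where $\zeta$ has the law of $\zeta_\gamma$. If $j(h)=i$, then $1\le t_i/h<e$. So for $L=m\circ U\in\mathcal L_i$,

$$\frac{|X(L,h)-L_hf|}{\sigma(h)}\le e\,\zeta\int_0^1|m(v)|v^{-1/2-\gamma}dv\le eA(M_i)\zeta .$$

Since $\|L\|\ge1$, this gives $E_fZ_i(f)\le\alpha_i$.

The variable $Z_i(f)$ is the supremum of the absolute value of a separable centred Gaussian process with unit variances. By Gaussian concentration, it exceeds its mean by $x$ with probability at most $e^{-x^2/2}$ (Boucheron, Lugosi and Massart, 2013, Theorem 5.8). Hence

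$$P_f(D_j(f)>y)\le\sum_{i\ge j}e^{-(y+v_i)^2/2},\qquad y\ge0.$$

Multiply by $ye^{y^2/2}$ and integrate over $y>0$. The $i$th term gives $v_i^{-2}e^{-v_i^2/2}$, and $v_i\ge1$. □

The next lemma is deterministic. It defines the sequence $e_j$.

**Lemma 5.4.** *There is a sequence $e_j\downarrow0$, depending only on $p$ and $\rho$, such that any triples $(g,K,h)$ and $(g',K',h')$ with $h\le h'$ satisfy*

$$|g(0)-g'(0)|\le(1+e_{j(h)})(S+S').$$

*Proof.* Write $j=j(h)$, $\sigma=\sigma(h)$ and $d=d(h)$, and drop the index from $M_j,\alpha_j,w_j$. Put $b=\Delta_K(g,h)$ and $D=D_j(g)$. Let $b',D',r',S'$ be the quantities for the second triple. By (2.4),

$$r\ge b+\sigma d,\qquad r'\ge b'+\psi(h')\ge\sigma(h^*).$$

Since $d\ge\sqrt j$, both $\alpha w/d$ and $\alpha/\sqrt d$ tend to zero as $j\to\infty$. Below, $o(1)$ refers to this limit and is uniform over the triples.

Consider a link from $K$ to $K'$ with kernel $L\in\mathcal L_j$ and with $\nu$ carried by $(0,h'/h]$. Because $j(h')\le j$, the statistic $X(L,h)$ enters both $D$ and $D'$. So (2.2) gives

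$$|g(0)-g'(0)|\le|\mu|b+|\nu|b'+\|L\|\,\sigma\,(2w+D+D'). \tag{5.2}$$

We have $\|L\|\le\alpha$ and $y\le\sqrt p\,e^{y^2/(2p)}$ for all $y\ge0$. Therefore

$$\|L\|\,\sigma\,(2w+D)\le\frac{\alpha(2w+\sqrt p)}{d}\,S=o(1)S. \tag{5.3}$$

It remains to choose the link and bound the other terms of (5.2).

*Case 1: $r'\ge\sigma\sqrt d$.* Use the link from (P2). Then

$$|\mu|b+|\nu|b'\le(1+1/M)^2(S+S'),\qquad\|L\|\sigma D'\le\alpha\sqrt{p/d}\;S'=o(1)S'.$$

*Case 2: $r'<\sigma\sqrt d$.* For large $j$ this forces $h'\ge Mh$. Otherwise we would have

$$r'\ge\psi(h')\ge\sigma\sqrt{(d^2-p\ln M)/M}>\sigma\sqrt d .$$

By the definition of $r$ and (P1), there is then a link admissible in (5.2) with

$$|\mu|b+\|L\|\sigma d\le(1+1/M)^2r,\qquad|\nu|\le\alpha .$$

For this link,

$$|\nu|b'\le\alpha\sigma\sqrt d\le\alpha r/\sqrt d=o(1)S.$$

Only the excess $y=D'-d$ remains, and only when it is positive. For $j\ge1$ we have $\sigma=\sigma(h^*)e^{d^2/(2p)}$. Using $y\le(p/d)e^{dy/p}$, we obtain

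$$\|L\|\sigma y\le\frac{\alpha p}{d}\,\sigma(h^*)\,e^{(d+y)^2/(2p)}\le\frac{\alpha p}{d}\,S'=o(1)S'.$$

In both cases, the right side of (5.2) is at most $(1+o(1))(S+S')$.

For the finitely many small $j$ not covered, use (P2), the explicit bound in (5.3), and $\sigma D'\le\sqrt p\,e^{(j+1)/2}S'$. This gives a finite constant. Finally, replace the sequence of errors by its least nonincreasing majorant. □

We can now finish the proof. If $h\le h'$, then $e_{j(h')}\ge e_{j(h)}$. By Lemma 5.4, every left endpoint of the intervals in Section 2.5 is at most every right endpoint. So $\hat T$ belongs to all these intervals.

The estimator is measurable. For fixed $j$, the left endpoint depends on the triple only through the point $(g(0),r,g)$ of the separable space $\mathbb R^2\times L_2$. Almost surely $D_j(f)$ is finite, and $D_j$ is $\varepsilon^{-1}$-Lipschitz on $L_2$, so this dependence is continuous. Thus (2.8) is a supremum over a fixed countable set. On the null set where it is not finite, put $\hat T=0$.

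Now take the triple $(f,K,h)$ with the true function $f$. Then

$$|\hat T-f(0)|^p\le(1+e_j)^p\,r^p\exp\{D_j^2(f)/2\}.$$

Lemma 5.3 proves the theorem, with

$$1+\tau_j=(1+e_j)\Big(1+\sum_{i\ge j}e^{-v_i^2/2}\Big)^{1/p}.\qquad\square$$

5.3. **Proof of Theorem 2.2.** We obtain two hard functions by duality, in the spirit of Donoho (1994) and Cai and Low (2005).

**Lemma 5.5.** *Let $b,b',\psi>0$, $H\ge1$ and $0<c<\Omega_K(b,\psi)$. There are $K'\in\mathcal K$ and $g_0,g_1\in C[0,H]$ such that*

$$\Delta_K(g_1,1)\le b,\qquad\Delta_{K'}(g_0,H)\le b',\qquad\|g_1-g_0\|_{L_2[0,H]}\le\psi,\qquad g_1(0)-g_0(0)>c.$$

*Proof.* Suppose not, and fix $K'\in\mathcal K$. By homogeneity, all continuous $g_0,g_1$ satisfy

$$|g_1(0)-g_0(0)|\le c\max\Big\{\frac{\Delta_K(g_1,1)}b,\ \frac{\Delta_{K'}(g_0,H)}{b'},\ \frac{\|g_1-g_0\|}\psi\Big\}.$$

The two bias functions are continuous in the bandwidth and vanish in the limit at zero. Apply the Hahn–Banach and Riesz theorems in $C_0(0,1]\times C_0(0,H]\times L_2[0,H]$. We obtain measures $\mu$ on $(0,1]$ and $\nu$ on $(0,H]$, and a function $L$, with

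$$b|\mu|+b'|\nu|+\psi\|L\|\le c,$$

such that for all $g_0,g_1$,

$$g_1(0)-g_0(0)=\int L\,(g_1-g_0)-\int\big(K_\eta g_1-g_1(0)\big)\mu(d\eta)+\int\big(K'_\eta g_0-g_0(0)\big)\nu(d\eta).$$

Put $g_0=0$. This gives an identity between measures on $[0,H]$. Its atom at $0$ shows that $\mu$ has mass one, and its absolutely continuous part shows that $L=\mu\circ K$. Putting $g_1=0$ shows in the same way that $\nu$ has mass one and $L=\nu\circ K'$.

So $(\mu,\nu)$ is a link with $b|\mu|+\psi\|L\|\le c$. Its size is at most $\max(H,c/b,c/b',c/\psi)$, whatever $K'$ is. Hence $\Omega_K(b,\psi)\le c$, a contradiction. □

The rest is the two-point argument of Lepski (1990) and Brown and Low (1996). Fix $\delta\in(0,\frac12)$. Put $H=h^*/h$ and $\Omega=\Omega_K(b,\psi(h))$. For small $\varepsilon$ we have $d=d(h)=\sqrt{p\ln H}$, and $d\to\infty$.

Apply Lemma 5.5 with $b'=\sigma(h^*)$, $\psi=(1-\delta)\psi(h)$ and $c=(1-2\delta)\Omega$. This is allowed because $\Omega_K(b,(1-\delta)\psi(h))\ge(1-\delta)\Omega$.

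Define $f_i(t)=g_i(t/h)$ on $[0,h^*]$ and $f_i=0$ elsewhere. Then

$$f_1\in\mathcal F(K,h,b),\qquad f_0\in\mathcal F(K',h^*,\sigma(h^*)),$$

$$z:=\|f_1-f_0\|/\varepsilon\le(1-\delta)d,\qquad\theta:=f_1(0)-f_0(0)\ge(1-2\delta)\Omega .$$

Let $\mathcal A=\{|T_\varepsilon-f_0(0)|\ge\delta\theta\}$. Since $\Omega\ge\psi(h)\ge\sigma(h^*)\sqrt H$, Markov's inequality and (2.6) give

$$P_{f_0}(\mathcal A)\le C_\delta H^{-p/2}=C_\delta e^{-d^2/2}.$$

Under $P_{f_1}$, the log-likelihood ratio $\Lambda=\ln(dP_{f_1}/dP_{f_0})$ is $\mathcal N(z^2/2,z^2)$. Take $y=(1-\delta)d^2/2$, so that $y-z^2/2\ge\delta(1-\delta)d^2/2$. By Chebyshev's inequality,

$$P_{f_1}(\mathcal A)\le P_{f_1}(\Lambda>y)+e^yP_{f_0}(\mathcal A)\le\frac4{\delta^2d^2}+C_\delta e^{-\delta d^2/2}\to0 .$$

Outside $\mathcal A$, the error at $f_1$ is at least $(1-\delta)\theta$. Consequently

$$R(T_\varepsilon,f_1)\ge(1-\delta)(1-2\delta)(1-o(1))\,\Omega .$$

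Since $\delta$ is arbitrary, the theorem follows. □
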